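# Kolmogorov Networks with Variable Hidden Units: $n+1$ Top Units Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov's theorem computes every continuous function on the $n$-cube by a network with two hidden layers and $2n+1$ units in the top one. Sternfeld proved that this number cannot be lowered if the inputs of those units are fixed in advance. We show that $n+1$ top units suffice, for exact representation, as soon as the input of one linear unit may depend on the function. The other $n$ units receive fixed sums of non-decreasing ridge functions. This number $n$ is optimal, even if the sums may depend on the function and have any finite length, provided their non-decreasing terms obey a prescribed modulus of continuity. As a consequence, a perceptron of fixed size, with one smooth sigmoid and $n+1$ units in its second hidden layer, approximates every continuous function uniformly.

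## 1 Introduction

Kowalczyk [12] asked what a feed-forward network gains when its hidden units are variable rather than fixed. For real-valued functions on a finite domain he found no gain in the classes he studied. He then turned to Kolmogorov's superposition theorem, and argued that complexity can only be moved between the number of units, the size of the weights and the pathology of the squashing functions. We take up the comparison in that setting, where pathological functions are allowed and the number of top hidden units is the resource.

Kolmogorov [11] found continuous increasing functions $\varphi_{qp}$ such that every continuous $f$ on $[0,1]^n$ can be written as $\sum_{q=1}^{2n+1}g_q(\sum_p\varphi_{qp}(x_p))$. Hecht-Nielsen [6] read this formula as a network. With fixed inner functions the number $2n+1$ is optimal for $n\ge2$. This was shown by Doss [3] for monotone inner functions in the plane and by Sternfeld [14] in general.

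The same count governs the known universal perceptrons of fixed size with two hidden layers and a continuous sigmoid. Their top hidden layer has $6n+3$ units in [13] and $2n+2$ in [5, 9]. With a discontinuous activation, one top unit is enough for approximation [1]. We know of no earlier construction with continuous units and a first layer of bounded size that has fewer than $2n+1$ top units, whether exact or approximate.

We show that variable hidden units nearly halve the top layer, and we prove a matching lower bound on the number of non-linear top units. The Appendix shows that the saving requires first-layer units which mix the input coordinates.

Several ingredients are borrowed. Staircase inner functions and the final iteration come from [11], and the use of Baire category from [10]. The trees of Section 3.3 are branching relatives of the paths of Diliberto and Straus [2] and of the closed paths in [8]. The count which rules out small trees goes back to Heppes [7]. The sigmoid of Section 3.4 follows Maiorov and Pinkus [13]. The main new step is Lemma 8.

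## 2 Statement of the main results

Throughout, $n\ge2$, $I=[0,1]$, and $C(I^n)$ carries the supremum norm. All functions of one variable are continuous. A *ridge sum* is a finite sum $\sum_j\varphi_j(\ell_jx)$, where the $\ell_j$ are linear forms on $\mathbf R^n$. We consider networks

$$F(x)=\sum_{q=1}^m g_q(\Phi_q(x))\qquad(x\in I^n),\tag{1}$$

whose *inner functions* $\Phi_q$ are ridge sums. The terms of these sums form the first hidden layer, and the $g_q$ are the *top units*. A top unit is *linear* if $g_q(t)=t$. Several linear units can always be merged into one.

A ridge sum is *monotone* if it has the form $\sum_jc_j\varphi_j(\ell_jx)$, with non-decreasing $\varphi_j$ and real weights $c_j$ of either sign. Let $\omega$ be a *modulus*, that is, a non-decreasing function with $\omega(r)\to0$ as $r\to0$. The sum is *$\omega$-monotone* if, in addition, $|\varphi_j(s)-\varphi_j(t)|\le\omega(|s-t|)$ for all $j,s,t$.

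On $I^n$, any finite family of monotone ridge sums is $\omega$-monotone for some $\omega$. The single modulus $1/\log(e+1/r)$ covers all monotone sums with Hölder continuous $\varphi_j$.

We shall compare our results with the following theorem.

**Sternfeld's theorem [14].** *Let $X$ be a compact metric space of dimension $d\ge2$, and let $\Phi_1,\dots,\Phi_m\in C(X)$. If every $f\in C(X)$ equals $\sum_qg_q\circ\Phi_q$ for some continuous $g_q$, then $m\ge2d+1$.*

### 2.1 Representation of functions

**Theorem 1** *Let $h\ge4n^2$, and let $\ell_1,\dots,\ell_h$ be linear forms on $\mathbf R^n$, any $n$ of which are linearly independent. There are non-decreasing functions $\varphi_{qj}$ such that every $f\in C(I^n)$ can be written as*

$$f(x)=\sum_{j=1}^{h}k_j(\ell_jx)+\sum_{q=1}^{n}g_q\Big(\sum_{j=1}^{h-1}\varphi_{qj}(\ell_jx)\Big),\tag{2}$$

*where only the continuous functions $k_j$ and $g_q$ depend on $f$.*

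The first sum in (2) is the inner function of one linear unit. Thus (2) is a network (1) with $n+1$ top units.

The next theorem shows that none of the $n$ non-linear units can be saved. It allows all the inner functions to vary with $f$, and lets them be combined by an arbitrary continuous function.

**Theorem 2** *Fix a modulus $\omega$. Consider all functions*

$$k(x)+G(\Phi_1(x),\dots,\Phi_{n-1}(x)),\tag{3}$$

*where $k$ is any ridge sum, the $\Phi_q$ are any $\omega$-monotone ridge sums, and $G$ is any continuous function on $\mathbf R^{n-1}$. They form a set of the first category in $C(I^n)$.*

No bound is imposed here on the number of first-layer units or on their weights. Together with the theorems of Kolmogorov and Sternfeld, this gives an exact comparison.

**Corollary 3** *Consider networks (1) which compute every $f\in C(I^n)$ and whose inner functions are monotone ridge sums independent of $f$. The least possible number of top units is $2n+1$. If one unit may instead be linear, with an arbitrary ridge sum depending on $f$ as its inner function, the least possible number is $n+1$.*

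### 2.2 Implementation of dichotomies

On a finite domain, a linear family which implements every dichotomy computes every function [12, Proposition 3]. On the cube the same conclusion holds if the dichotomies are implemented with a uniform margin and uniform bounds. We obtain Theorem 1 in this way.

Fix the forms $\ell_j$ of Theorem 1 and put $K_j=\ell_j(I^n)$. Let $\mathcal M$ be the space of tuples $\varphi=(\varphi_{qj})$, $1\le q\le n$, $1\le j<h$, where $\varphi_{qj}$ is continuous and non-decreasing on $K_j$. It is complete in the uniform metric.

**Proposition 4** *Every $\varphi$ in a dense $G_\delta$ subset of $\mathcal M$ has the following property. For all disjoint compact sets $X_+,X_-\subset I^n$ there are $g_q,k_j:\mathbf R\to[-1,1]$ for which the right-hand side of (2) is greater than $1/5$ on $X_+$ and less than $-1/5$ on $X_-$.*

### 2.3 Approximation with a single squashing function

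**Theorem 5** *There is an infinitely differentiable, strictly increasing $\sigma$ from $\mathbf R$ onto $(0,1)$ such that, for every $n\ge2$ and $N=4n^2(n+1)$, the perceptrons*

$$c+\sum_{q=0}^{n}c_q\,\sigma\Big(b'_q+\sum_{i=1}^{N}c_{qi}\,\sigma(w_i\cdot x+b_i)\Big)$$

*with real weights are dense in $C(I^n)$.*

## 3 Proofs

### 3.1 Proof of Theorem 1

Take $\varphi$ from Proposition 4, which is proved in Section 3.3, and put $\eta=1/(4(n+h))$.

Suppose $\|f\|=1$. Apply the proposition to $X_\pm=\{\pm f\ge1/2\}$ and call the resulting function $u$. Then $\|\eta u\|\le1/4$. On $X_\pm$ we have $0\le\pm(f-\eta u)\le1-\eta/5$, and elsewhere $|f-\eta u|\le3/4$. Hence $\|f-\eta u\|\le1-\eta/5$.

By homogeneity, for every $f$ there are $g_q,k_j$ bounded by $\eta\|f\|$ which leave a remainder of norm at most $(1-\eta/5)\|f\|$ in (2). Apply this to the successive remainders. The resulting series for the $g_q$ and $k_j$ converge uniformly, and their sums satisfy (2). Q.E.D.

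### 3.2 Proof of Theorem 2

Let $\Omega=(0,1)^n$. Enlarging $\omega$, we may assume $\omega(r)\ge r$, so that the coordinates $x_1,\dots,x_n$ are $\omega$-monotone ridge sums.

We first construct a flow along which $\Phi_1,\dots,\Phi_{n-1}$ are constant. Given a unit vector $\tau$ and a finite signed measure $\lambda$ on $\tau^\perp$, define a vector measure $T_{\tau,\lambda}$ on $\Omega$ by

$$\int V\cdot dT_{\tau,\lambda}=\iint V(y+t\tau)\cdot\tau\;dt\,d\lambda(y)\qquad(V\in C_c(\Omega,\mathbf R^n)).$$

We always take $\lambda$ supported on the orthogonal projection of $I^n$. Call $T$ an *$L$-field* if it is a sum of at most $L$ such measures, each satisfying

$$|\lambda|(\tau^\perp)\le L,\qquad|\lambda|(B(y,r))\le L\,\omega(Lr)\quad\text{for all }y,r.\tag{4}$$

Every $L$-field is divergence free: $\int\nabla v\cdot dT=0$ for $v\in C_c^\infty(\Omega)$.

**Lemma 6** *Let $\Phi=(\Phi_1,\dots,\Phi_{n-1})$ consist of $\omega$-monotone ridge sums. For some $L$ there is an $L$-field $T\ne0$ such that $\int G(\Phi)\,\nabla v\cdot dT=0$ for every continuous $G$ and every $v\in C_c^\infty(\Omega)$.*

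**Proof.** Fix a representation of each member of the list $\Phi_1,\dots,\Phi_{n-1},x_1,\dots,x_n$ as an $\omega$-monotone sum. A superscript $\varepsilon$ means that its functions of one variable have been mollified.

Let $\Psi_0,\dots,\Psi_{n-1}$ be taken from the list. By multilinearity, $\det(\nabla\Psi_0^\varepsilon,\dots,\nabla\Psi_{n-1}^\varepsilon)$ is a fixed linear combination of products $\prod_{i=0}^{n-1}(\varphi_i^\varepsilon)'(\ell_ix)$ in which the forms $\ell_i$ are independent. In the coordinates $\ell_ix$, each product converges weakly to the product of the measures $d\varphi_i$, with locally bounded mass. So the determinant converges in the same sense to a measure on $\Omega$. We denote it by $[\Psi_0,\dots,\Psi_{n-1}]$. This bracket is alternating.

Similarly, define $T^\varepsilon$ by

$$\xi\cdot T^\varepsilon=\det(\xi,\nabla\Psi_1^\varepsilon,\dots,\nabla\Psi_{n-1}^\varepsilon)\qquad(\xi\in\mathbf R^n).$$

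It is a fixed linear combination of fields $\tau\prod_{i=1}^{n-1}(\varphi_i^\varepsilon)'(\ell_ix)$, where the $\ell_i$ are independent and the unit vector $\tau$ spans their common kernel. Each of these fields is divergence free. Each converges weakly on $\Omega$ to some $T_{\tau,\lambda}$, where $\lambda$, in the coordinates $\ell_iy$, is a multiple of $d\varphi_1\times\dots\times d\varphi_{n-1}$ restricted to a bounded set. The modulus of $\varphi_1$ gives (4) for large $L$. Thus $T^\varepsilon$ converges to an $L$-field $T$, whose $p$-th component is $[x_p,\Psi_1,\dots,\Psi_{n-1}]$.

The bracket $[x_1,\dots,x_n]$ is non-zero. Among all non-zero brackets, choose one with the largest number of entries taken from $\Phi_1,\dots,\Phi_{n-1}$. No entry is repeated, so some entry is a coordinate, and we may assume $\Psi_0=x_p$. The corresponding $T$ is then non-zero. By maximality, $[\Phi_q,\Psi_1,\dots,\Psi_{n-1}]=0$ for every $q$.

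For smooth $G$, integration by parts gives

$$\int G(\Phi^\varepsilon)\,\nabla v\cdot T^\varepsilon\,dx=-\sum_q\int v\;(\partial_qG)(\Phi^\varepsilon)\,\det(\nabla\Phi_q^\varepsilon,\nabla\Psi_1^\varepsilon,\dots,\nabla\Psi_{n-1}^\varepsilon)\,dx.$$

Since $\Phi^\varepsilon\to\Phi$ uniformly on $I^n$, the left side tends to $\int G(\Phi)\nabla v\cdot dT$ and the right side tends to zero. The case of continuous $G$ follows by uniform approximation. Q.E.D.

Next we construct rapidly oscillating test functions which ridge sums cannot match. Choose $b_1,\dots,b_{3n}\in\mathbf R^n$ with algebraically independent coordinates, and put

$$\theta_0(x)=\sum_{i=1}^{3n}e^{b_i\cdot x},\qquad\theta_p(x)=\theta_0(x)+x_p\quad(1\le p\le n).$$

**Lemma 7** *Fix $L$, a function $\chi\in C_c^\infty(\Omega)$ and $\theta\in\{\theta_0,\dots,\theta_n\}$. Put $v_R=R^{-1}\chi\sin(R\theta)$. Then*

$$\int\kappa(\ell x)\,\nabla v_R\cdot dT_{\tau,\lambda}\longrightarrow0\qquad(R\to\infty).$$

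*The convergence is uniform over all $\tau,\lambda$ satisfying (4), all $\kappa$ with $|\kappa|\le L$, and all forms $\ell$ of norm one such that $\ell\tau=0$ or $|\ell\tau|\ge1/L$.*

**Proof.** We first check that, for $\tau\ne0$ and $y\ne z$, the analytic function

$$P(t)=\theta(y+t\tau)-\theta(z+t\tau)=\text{const}+\sum_i(e^{b_i\cdot y}-e^{b_i\cdot z})\,e^{t\,b_i\cdot\tau}$$

is not constant. Put $b_0=0$, and partition $\{0,\dots,3n\}$ according to the value of $b_i\cdot\tau$. Choose a spanning tree in each class. The differences $b_i-b_{i'}$ along the edges are orthogonal to $\tau$.

The differences along any $n$ edges of a forest are independent, because their determinant is a non-zero integer polynomial in the coordinates of the $b_i$. So there are at most $n-1$ edges, and at most $2n-2$ indices share their class with another index. Likewise, at most $n-1$ indices $i\ge1$ satisfy $b_i\cdot(y-z)=0$. Some exponential in $P$ therefore has a non-zero coefficient and a non-zero exponent shared with no other term. Hence $P$ is not constant.

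Let $A=\chi\,\partial_\tau\theta$ and

$$H_R(\tau,y,z)=\int A(y+t\tau)\,A(z+t\tau)\,e^{iRP(t)}\,dt.$$

Given $\eta>0$, remove from the bounded range of integration finitely many intervals, of total length less than $\eta$, around the zeros of $P'$. On the remainder $|P'|$ is bounded below, and this stays true for nearby parameters. Integration by parts gives $|H_R|\le C\eta+O(1/R)$ for those parameters. Thus $H_R\to0$ uniformly on compact subsets of $\{|\tau|=1,\ y\ne z\}$.

If $\ell\tau=0$, the integral in the lemma is zero, because $\kappa(\ell x)$ is constant on each line parallel to $\tau$.

Otherwise, slide each base point $y$ along $\tau$ into $\ker\ell$, and let $\lambda'$ be the image of $\lambda$. Distances do not decrease, so $\lambda'$ satisfies the bounds (4). Only $|y|\le(1+L)\sqrt n$ and $|t|\le L\sqrt n$ contribute, and $\kappa(\ell(y+t\tau))$ now depends on $t$ alone. Since $\partial_\tau v_R=A\cos(R\theta)+O(1/R)$, the integral is bounded in absolute value by

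$$L\int\Big|\int(Ae^{iR\theta})(y+t\tau)\,d\lambda'(y)\Big|\,dt+O(1/R).$$

By the Cauchy–Schwarz inequality, the square of the first term is at most

$$C\iint|H_R(\tau,y,z)|\;d|\lambda'|(y)\,d|\lambda'|(z),$$

where $C$ depends only on $n,L,\chi,\theta$. Pairs with $|y-z|<r$ contribute $O(\omega(Lr))$. For fixed $r$, the contribution of the other pairs tends to zero uniformly. Let $R\to\infty$ and then $r\to0$. Q.E.D.

We now prove the theorem. Fix a countable family of functions $\chi\in C_c^\infty(\Omega)$ which separates finite measures on $\Omega$. For such a $\chi$, a positive integer $L$ and $\theta\in\{\theta_0,\dots,\theta_n\}$, let $\mathcal A(L,\chi,\theta)$ be the set of $f\in C(I^n)$ for which there are an $L$-field $T$ and a ridge sum $k$ with the following properties.

- The sum $k$ has at most $L$ terms $\kappa(\ell x)$. Each of them, paired with each summand of $T$, satisfies the conditions of Lemma 7.
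- $\int(f-k)\,\nabla v\cdot dT=0$ for all $v\in C_c^\infty(\Omega)$.
- $\big|\int\chi\,\nabla\theta\cdot dT\big|\ge1/L$.

If $T\ne0$, one of the measures $\nabla\theta_p\cdot T$ is non-zero, since the components of $T$ are differences of them. By Lemma 6, every function (3) therefore lies in one of these countably many sets. It remains to show that each set is nowhere dense.

Suppose the closure of $\mathcal A(L,\chi,\theta)$ contains a ball. Then there are a polynomial $f_0$ and a number $a>0$ such that the closure contains $f_0+a\cos(R\theta)$ for every $R$. Choose $f_R\in\mathcal A(L,\chi,\theta)$ within $1/R$ of this function, with associated $T_R$ and $k_R$. Apply the second property with $v=v_R$.

The contribution of $k_R$ tends to zero by Lemma 7. The approximation error contributes $O(1/R)$. The contribution of $f_0$ is $-\int v_R\nabla f_0\cdot dT_R=O(1/R)$. Finally,

$$\cos(R\theta)\,\nabla v_R=\tfrac12\chi\nabla\theta+\nabla\Big(\frac{\chi\sin(2R\theta)}{4R}\Big)+O(1/R),$$

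and $T_R$ is divergence free. We conclude that $\frac a2\int\chi\nabla\theta\cdot dT_R\to0$, which contradicts the third property. Q.E.D.

### 3.3 Proof of Proposition 4

In Kolmogorov's argument each top unit casts a correct vote, except on thin slabs where its inner function passes from one step to the next. There it may cast a wrong vote, so a slab costs two votes. A point can lie in $n$ slabs, which leads to $2n+1$. We shall show that ridge functions can almost cancel the wrong votes, so that a slab costs essentially one.

Fix disjoint compact sets $X_\pm\subset I^n$. We may assume both are non-empty, since otherwise a constant will do. Any $n$ of the forms $\ell_j$ are independent, so every sufficiently small $\delta>0$ has the following property:

$(*)$ *if $x\in X_+$ and $x'\in X_-$, then $|\ell_jx-\ell_jx'|\le\delta$ for at most $n-1$ indices $j$.*

A *$\delta$-staircase* is a Lipschitz function on an interval, together with finitely many disjoint closed subintervals of length at most $\delta$, on each of which it is constant. These subintervals are its *treads*, and the constants are its *heights*.

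The following lemma treats a single top unit.

**Lemma 8** *Assume $(*)$, and put $\varepsilon=1/(4n)$. For $1\le j<h$ let $\varphi_j$ be a $\delta$-staircase on $K_j$. Suppose that the heights of all the treads of all the $\varphi_j$ are linearly independent over $\mathbf Q$. Let $\chi_j:\mathbf R\to[0,1]$ equal $1$ at every point of $K_j$ outside the treads. Put $\Phi(x)=\sum_j\varphi_j(\ell_jx)$.*

*Then there are continuous $p_0,\dots,p_{h-1}:\mathbf R\to[-1,1]$ such that*

$$\pm\Big(p_0(\Phi(x))+\sum_{j=1}^{h-1}(\chi_jp_j)(\ell_jx)\Big)\ \ge\ 1-\varepsilon-\sum_{j=1}^{h-1}\chi_j(\ell_jx)\qquad(x\in X_\pm).\tag{5}$$

**Proof.** Write $z_0(x)=\Phi(x)$ and $z_j(x)=\ell_jx$ for $1\le j<h$. A point of $X_\pm$ has *sign* $\pm1$. Its *ports* are the elements of

$$J(x)=\{0\}\cup\{1\le j<h:\ \ell_jx\text{ lies on no tread of }\varphi_j\}.$$

By a *tree* we mean a finite non-empty tree with the following data.

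- Each vertex carries a point of $X_+\cup X_-$. Repetitions are allowed.
- Each edge carries a label $j$ and joins two vertices of opposite signs, both having the port $j$. We say that the edge *uses* these two ports.
- No port of a vertex is used twice.

The *mismatch* of an edge with label $j$ between $x$ and $x'$ is $|z_j(x)-z_j(x')|$. For a constant $M$, chosen below, put

$$\operatorname{cost}(\mathcal T)=\varepsilon\cdot(\text{number of vertices})+M\cdot(\text{sum of mismatches}).$$

A tree is *closed* if all its ports are used.

*Step 1: for large $M$, every closed tree has cost at least $2$.*

Let $\Lambda\ge1$ be a Lipschitz constant for all the $\varphi_j$. Let $\gamma>0$ be the least absolute value of a non-trivial integer combination of the heights whose coefficients are at most $8n$ in absolute value. Choose $M>\max(2\Lambda/\gamma,\,2/\delta)$.

Suppose a closed tree has cost less than $2$. Then it has fewer than $8n$ vertices, and its total mismatch is less than $2/M$. The edges with label $0$ form a perfect matching. So both signs occur, and there are fewer than $4n$ negative vertices.

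Let $x^i$ be the points at the vertices and $s_i$ their signs. By the definition of $\Phi$,

$$\sum_{j\ge1}\ \sum_{i:\,j\notin J(x^i)}s_i\varphi_j(\ell_jx^i)\ =\ \sum_is_i\Phi(x^i)-\sum_{j\ge1}\ \sum_{i:\,j\in J(x^i)}s_i\varphi_j(\ell_jx^i).$$

The terms on the right are paired by the edges, so the right side is at most $2\Lambda/M<\gamma$ in absolute value. The left side is an integer combination of heights with coefficients at most $8n$ in absolute value. Hence all its coefficients vanish. In other words, for each $j$, every tread of $\varphi_j$ contains the projections $\ell_jx^i$ of equally many positive and negative vertices.

Fix a positive vertex $x$. For each $1\le j<h$ there is a negative vertex $x'$ with $|\ell_jx-\ell_jx'|\le\delta$. If $j\in J(x)$, take the neighbour along the edge labelled $j$. Otherwise take a negative vertex which projects to the same tread.

By $(*)$, one negative vertex can serve at most $n-1$ indices $j$. Thus $h-1\le4n(n-1)$, contrary to $h\ge4n^2$.

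*Step 2: definition of the $p_j$.*

For $0\le j<h$ and $z\in\mathbf R$ put

$$d_j^\pm(z)=\min\Big\{1,\ \inf\big(\operatorname{cost}(\mathcal T)+M|z-z_j(x)|\big)\Big\}.$$

The infimum runs over all trees $\mathcal T$ with exactly one unused port, this being the port $j$ of a vertex $x$ of sign $\pm1$. An empty infimum is $+\infty$. The functions $d_j^\pm$ are $M$-Lipschitz and take values in $[0,1]$. Define

$$p_j=d_j^--d_j^+.$$

*Step 3: verification of (5).*

By symmetry it is enough to treat $x\in X_+$. For $j\in J(x)$ put $a_j=d_j^-(z_j(x))$. We claim that

$$\sum_{j\in J(x)}\big(1+p_j(z_j(x))\big)\ge2-\varepsilon.\tag{6}$$

The $j$-th summand is at least $a_j$, and $a_j\ge0$. Moreover, whenever $a_j<1$, a tree can be attached to the port $j$ of a new vertex carrying $x$. This adds a cost arbitrarily close to $a_j$ and creates no unused port. There are three cases.

- At least two of the $a_j$ equal $1$. Then (6) is immediate.
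- None of them equals $1$. Attach trees to all the ports of $x$. The result is closed, so Step 1 gives $\varepsilon+\sum_ja_j\ge2$. This implies (6).
- Exactly one of them, say $a_i$, equals $1$. Attach trees to all the other ports. Only the port $i$ of $x$ remains unused, so $d_i^+(z_i(x))\le\varepsilon+\sum_{j\ne i}a_j$. The $i$-th summand of (6) equals $2-d_i^+(z_i(x))$, and the others add up to at least $\sum_{j\ne i}a_j$. Again (6) follows.

Now $1+p_j\ge0$ everywhere, and $\chi_j(\ell_jx)=1$ for $j\in J(x)\setminus\{0\}$. So (6) gives

$$1+p_0(\Phi(x))+\sum_{j=1}^{h-1}\chi_j(\ell_jx)\big(1+p_j(\ell_jx)\big)\ge2-\varepsilon,$$

which is (5). Q.E.D.

We return to Proposition 4. Let $U(X_+,X_-)$ be the set of $\varphi\in\mathcal M$ for which its conclusion holds for the given pair. This set is open, because for fixed $g_q,k_j$ the right-hand side of (2) depends continuously on $\varphi$. We show that it is dense. Fix $\varphi^\circ\in\mathcal M$ and a small $\delta$ satisfying $(*)$.

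*The hyperplanes.* For $1\le q\le n$ and $1\le j<h$, choose a finite set $Z_{qj}$ in the interior of $K_j$ which cuts $K_j$ into intervals shorter than $\delta$. After a small perturbation of these points we may assume that:

1. for each $j$, the sets $Z_{1j},\dots,Z_{nj}$ are disjoint;
2. no point lies on more than $n$ of the hyperplanes $\{\ell_jx=z\}$, $z\in Z_{qj}$;
3. $\ell_h$ is injective on the finite set $W$ of points which lie on $n$ of them.

Indeed, a failure of 1 or 2 imposes one of finitely many non-trivial linear equations on the chosen numbers. For 3, consider the intersection of $n$ hyperplanes with distinct directions. The value of $\ell_h$ there is a linear combination of their $n$ numbers $z$, and all its coefficients are non-zero by our assumption on the forms. Different sets of hyperplanes therefore give different linear combinations. So a failure of 3 also imposes a non-trivial linear equation.

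*The slabs.* Surround the points of $W$ by closed balls so small that their images under $\ell_h$ are disjoint and no ball meets both $X_+$ and $X_-$. Choose $k_h:\mathbf R\to[-\frac12,\frac12]$ equal to $\pm\frac12$ on the image of each ball which meets $X_\pm$.

Thicken the hyperplanes to slabs $\{|\ell_jx-z|\le\rho\}$, and let $\nu(x)$ be the number of slabs containing $x$. For small $\rho$, the intervals $[z-\rho,z+\rho]$ belonging to the same $j$ are disjoint and lie inside $K_j$. Also $\nu\le n$ everywhere, and every point with $\nu(x)=n$ lies in one of the balls.

*The staircases.* Let the treads of $\varphi_{qj}$ be the components of

$$K_j\setminus\bigcup_{z\in Z_{qj}}(z-\rho/2,\ z+\rho/2).$$

Give each tread a height within $\delta$ of the value of $\varphi^\circ_{qj}$ at its midpoint. The heights can be chosen increasing along each $K_j$, and all linearly independent over $\mathbf Q$. Interpolate linearly between the treads. Then $\varphi\in\mathcal M$, and the distance from $\varphi$ to $\varphi^\circ$ tends to zero with $\delta$.

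Let $\chi_{qj}:\mathbf R\to[0,1]$ equal $1$ within distance $\rho/2$ of $Z_{qj}$ and vanish beyond distance $\rho$.

*The count.* Apply Lemma 8 for each $q$, obtaining functions $p_{qj}$. Put

$$g_q=p_{q0},\qquad k_j=\sum_{q=1}^n\chi_{qj}\,p_{qj}\quad(1\le j<h).$$

For fixed $j$ the $\chi_{qj}$ have disjoint supports, so $|k_j|\le1$. Let $u$ be the right-hand side of (2). Summing (5) over $q$ gives

$$\pm u(x)\ \ge\ n-\tfrac14-\nu(x)\pm k_h(\ell_hx)\qquad(x\in X_\pm).$$

If $\nu(x)\le n-1$, the right side is at least $\frac34-\frac12=\frac14$. If $\nu(x)=n$, it equals $-\frac14+\frac12=\frac14$. Hence $\varphi\in U(X_+,X_-)$, which proves density.

Finally, intersect the sets $U(X_+,X_-)$ over the countably many disjoint pairs in which $X_\pm$ are finite unions of closed dyadic cubes. By Baire's theorem the intersection is a dense $G_\delta$. Every pair of disjoint compact sets is contained in such a pair. Q.E.D.

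### 3.4 Proof of Theorem 5

List the polynomials with rational coefficients as $u_0=0,u_1,u_2,\dots$, and prescribe

$$\sigma(4i+t)=1-2^{-i-1}+2^{-i-5}\big(t+\gamma_iu_i(t)\big)\qquad(|t|\le1,\ i\ge0).$$

Here $\gamma_i>0$ is so small that $|\gamma_iu_i|$ and $|\gamma_iu_i'|$ are less than $1/2$ on $[-1,1]$. These pieces have positive derivative, and their ranges are disjoint and increase towards $1$. So they can be joined into a smooth strictly increasing map of $\mathbf R$ onto $(0,1)$.

On any compact interval, the piece $i=0$ lets one $\sigma$-unit reproduce its argument exactly, up to affine maps. By the Weierstrass theorem, the other pieces approximate any continuous function on that interval by expressions $c\,\sigma(as+b)+c's+c''$.

Write $f$ in the form (2) with $h=4n^2$. Use $n$ first-layer units to reproduce the coordinates, and one unit for each $\varphi_{qj}$ and each $k_j$. This makes $n+n(h-1)+h=N$ units. Affine combinations $\tilde\Phi_q$ and $\tilde k$ of their outputs approximate the $n+1$ inner functions as closely as we wish.

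Next approximate each $g_q(\tilde\Phi_q)$ by $c_q\sigma(a_q\tilde\Phi_q+b_q)+c_q'\tilde\Phi_q+c_q''$. This uses $n$ top units. What remains is $\tilde k+\sum_q(c_q'\tilde\Phi_q+c_q'')$. It is an affine combination of first-layer outputs, and one more top unit reproduces it. Q.E.D.

## 4 Discussion of results

Corollary 3 answers the question of [12] for Kolmogorov networks. Variable hidden units do give an advantage in computing real-valued functions: one variable inner function reduces the top layer from $2n+1$ units to $n+1$.

The results also bear on the objection of Girosi and Poggio [4] that Kolmogorov's inner functions are not smooth. Vitushkin and Henkin [15] showed that fixed inner functions cannot all be continuously differentiable. If each $k_j$ in (2) is read as a top unit of its own, with the fixed inner function $\ell_j$, then Theorems 1 and 2 give the following count.

*In a Kolmogorov representation by fixed monotone ridge sums, with any finite number of terms, at least $n$ of the inner functions are non-linear, and $n$ is attained.*

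As [12] would lead one to expect, the saving has a price. The first hidden layer grows from order $n^2$ to order $n^3$ units, and the functions involved remain irregular. We make no claim about training such networks.

Our lower bound has two limits. It does not cover non-linear units fed by arbitrary continuous ridge sums, or by monotone sums whose modulus of continuity is chosen after $f$. It also concerns exact representation only. We have therefore not proved that $n+1$ is the minimum over all networks (1), or the minimum in Theorem 5.

## 5 Appendix: First layers which do not mix the inputs

In Kolmogorov's formula every first-layer unit reads a single coordinate. With fixed inner functions of that kind, a free ridge sum can replace at most two of the $2n+1$ non-linear units.

**Proposition 9** *Let $n\ge3$, and write $x=(y,t)\in I^{n-1}\times I$. Fix continuous functions $\Phi_q(y,t)=\Psi_q(y)+\psi_q(t)$, $1\le q\le m$, and finitely many linear forms $\ell_j$. If every $f\in C(I^n)$ equals $\sum_jk_j(\ell_jx)+\sum_qg_q(\Phi_q(x))$ for some $k_j,g_q$, then $m\ge2n-1$.*

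**Proof.** Suppose not. Adding inner functions if necessary, assume $m=2n-2$. By the open mapping theorem, the $k_j$ and $g_q$ can be chosen bounded by $C\|f\|$, with $C$ independent of $f$.

Let $Q\subset I^{n-1}$ be a cube of diameter $\eta$. By Sternfeld's theorem, the operator $(g_q)\mapsto\sum_qg_q\circ\Psi_q$ does not map onto $C(Q)$. So its adjoint is not bounded below. Hence there is a signed measure $\lambda$ on $Q$ of norm one whose images under all the $\Psi_q$ have norm at most $\eta$. In particular $|\lambda(Q)|\le\eta$.

Fix $w\in C_c^1(0,1)$ with $\int w=0$ and $\int|w|=1$. The measure $\mu=\lambda\times w(t)\,dt$ has norm one. Integrating first in $y$ gives $|\int g(\Phi_q)\,d\mu|\le\eta\|g\|$.

For a form $\ell(y,t)=a\cdot y+bt$, consider $\kappa(y)=\int k(a\cdot y+bt)\,w(t)\,dt$. If $b=0$, then $\kappa=0$. Otherwise $|\kappa|\le\|k\|$, and $\kappa$ has Lipschitz constant at most $\|k\|\,|a|\,|b|^{-1}\int|w'|$. In either case

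$$\Big|\int k(\ell_jx)\,d\mu\Big|=\Big|\int\kappa\,d\lambda\Big|\le C'\eta\,\|k\|,$$

with $C'$ independent of $\eta$.

Thus $|\int f\,d\mu|\le C''\eta\|f\|$ for every $f$, with $C''$ independent of $\eta$. For small $\eta$ this contradicts $\|\mu\|=1$. Q.E.D.

## References

[1] Z. Cheng, L.-L. Wang and Z. Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628, 2026.

[2] S.P. Diliberto and E.G. Straus. On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific J. Math.*, 1:195–210, 1951.

[3] R. Doss. On the representation of continuous functions of two variables by means of addition and continuous functions of one variable. *Colloq. Math.*, 10:249–259, 1963.

[4] F. Girosi and T. Poggio. Representation properties of networks: Kolmogorov's theorem is irrelevant. *Neural Computation*, 1:465–469, 1989.

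[5] N.J. Guliyev and V.E. Ismailov. Approximation capability of two hidden layer feedforward neural networks with fixed weights. *Neurocomputing*, 316:262–269, 2018.

[6] R. Hecht-Nielsen. Kolmogorov's mapping neural network existence theorem. In *Proc. IEEE Int. Conf. on Neural Networks*, volume 3, pages 11–14, 1987.

[7] A. Heppes. On the determination of probability distributions of more dimensions by their projections. *Acta Math. Acad. Sci. Hungar.*, 7:403–410, 1956.

[8] V.E. Ismailov. On the representation by linear superpositions. *J. Approx. Theory*, 151:113–125, 2008.

[9] V.E. Ismailov. On the approximation by neural networks with bounded number of neurons in hidden layers. *J. Math. Anal. Appl.*, 417:963–969, 2014.

[10] J.-P. Kahane. Sur le théorème de superposition de Kolmogorov. *J. Approx. Theory*, 13:229–234, 1975.

[11] A.N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 114:953–956, 1957.

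[12] A. Kowalczyk. Some estimates of necessary number of connections and hidden units for feed-forward networks. In *Advances in Neural Information Processing Systems 5* (NIPS 1992).

[13] V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 25:81–91, 1999.

[14] Y. Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. *Israel J. Math.*, 50:13–53, 1985.

[15] A.G. Vitushkin and G.M. Henkin. Linear superpositions of functions. *Russian Math. Surveys*, 22:77–125, 1967.
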